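# A Short Combinatorial Proof of the $O(\log^* k)$ Bound for the Asymmetric $k$-Center Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asymmetric $k$-center problem, $n$ points have distances that obey the triangle inequality but need not be symmetric, and we must choose $k$ centers from which all points can be reached within as small a radius as possible. Archer used linear programming to approximate the optimal radius within a factor of $3\log^* k+O(1)$ in polynomial time. We give a short, self-contained proof of this result, with the factor $\log^* k+15$. Our algorithm is a variant of the greedy algorithm of Panigrahy and Vishwanathan and solves no linear program.

## 1 Introduction

Imagine a delivery firm that can open $k$ depots in a town with one-way streets, and wants the longest drive to a customer to be as short as possible. Driving times obey the triangle inequality, but the trip out and the trip back may differ. The firm faces the asymmetric $k$-center problem.

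For symmetric distances, Hochbaum and Shmoys [6] gave a 2-approximation, which is optimal unless P = NP. For asymmetric distances, Panigrahy and Vishwanathan [10,9] obtained the factor $O(\log^* n)$; see [2,5] for later accounts. Archer [1] replaced $n$ by $k$, giving two algorithms with factor $3\log^* k+O(1)$. Both are guided by a linear programming relaxation, and we know of no other proof of this bound. Chuzhoy et al. [3] then showed that the problem is hard to approximate within $\log^* n-O(1)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$.

We keep the two phases of [9]. The first chooses some *center capturing vertices*. The second covers the remaining points greedily, then covers the centers it has just chosen, and so on. Two observations make this enough for Archer's theorem.

The first observation replaces the linear program. If $k>\log\log n$, then $\log^* n\le\log^* k+2$, so a bound in terms of $n$ suffices. If $k\le\log\log n$, we can find a 2-approximation directly. A greedy cover of all the points covers the optimal centers in particular, so some $k$ of its members reach every point in two steps. The greedy cover is so small that we can try every choice.

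The second observation shortens the analysis of the first phase. Greedy covering wastes centers, so it needs some slack. The earlier proofs provide slack by showing that the remaining points have a cover smaller than the remaining budget: one half of it at five times the radius in [9], and two thirds of it at three times the radius in [1]. We never construct a smaller cover. It is enough that each remaining point is within three steps of *two* unused optimal centers, since this doubles the guaranteed progress of a greedy step. We need the slack in only the last three rounds, so the leading constant is 1 instead of 3.

## 2 Problem Definition and Notation

An instance consists of a set $V$ of $n$ points, an integer $k$ with $1\le k<n$, and distances $d:V\times V\to[0,\infty]$ with $d(v,v)=0$ and $d(u,w)\le d(u,v)+d(v,w)$. The *radius* of a set $C\subseteq V$ is $\max_{v\in V}\min_{c\in C}d(c,v)$. Let $R^*$ be the least radius of a set of at most $k$ points.

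For $R\ge0$, let $G_R$ be the directed graph on $V$ with an edge $(u,v)$ whenever $d(u,v)\le R$. In a directed graph, $\Gamma_r^+(S)$ is the set of nodes reachable from $S$ along at most $r$ edges, and $\Gamma_r^-(S)$ is the set of nodes that can reach $S$ along at most $r$ edges. Both sets contain $S$. We say that $T$ *$r$-covers* $S$ if $S\subseteq\Gamma_r^+(T)$. It does so *$h$ times* if $|T\cap\Gamma_r^-(v)|\ge h$ for every $v\in S$. We omit $r$ when it equals 1.

If $R\ge R^*$, then some set of at most $k$ nodes covers $V$ in $G_R$. Conversely, by the triangle inequality, a set that $r$-covers $V$ in $G_R$ has radius at most $rR$.

We write $\log$ for the logarithm to base 2 and $\log^{(i)}$ for its $i$-th iterate. As in [1], $\log^* x=\min\{i\ge0:\log^{(i)}x\le\frac32\}$. Using natural logarithms would change $\log^*$ by only $O(1)$.

## 3 Overview of the Algorithm

Figure 1 describes the procedure CENTERS, which takes an instance and a guess $R$ at the optimal radius.

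**Theorem 1** *For every asymmetric $k$-center instance and every $R\ge0$, the deterministic procedure* CENTERS *takes polynomial time. It either reports correctly that $R<R^*$, or returns a set of at most $k$ centers with radius at most $(\log^* k+15)R$.*

This implies the guarantee of Theorem 1 in [1]. To obtain a $(\log^* k+15)$-approximation, try each finite distance $d(u,v)$ as $R$ and keep the best set returned. Either $R^*$ is among these guesses, or $R^*=\infty$ and any $k$ points are optimal.

> **CENTERS** $(V,d,k,R)$
>
> 1. If $k\le\log\log n$, run ENUMERATE$(G_R,k)$. Return its output, or report $R<R^*$ if it fails, and stop.
> 2. Set $C\leftarrow$ REDUCE$(G_R)$ and $A\leftarrow V\setminus\Gamma_4^+(C)$.
> 3. Set $S\leftarrow$ AUGMENT$(G_R,A)$.
> 4. If $|C\cup S|\le k$, return $C\cup S$. Otherwise report $R<R^*$.

**Fig. 1.** The main procedure.

The next three theorems, proved in Sections 6, 4 and 5 respectively, give the properties of the subroutines. In each of them, $G$ is a directed graph on $V$.

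**Theorem 2** REDUCE$(G)$ *returns a set $C$ in polynomial time. If at most $k$ nodes suffice to cover $V$, then there is a set of at most $k-|C|$ nodes that covers $A=V\setminus\Gamma_4^+(C)$ and 3-covers it twice.*

**Theorem 3** *Let $C\subseteq V$ and $A=V\setminus\Gamma_4^+(C)$. In polynomial time,* AUGMENT$(G,A)$ *returns a set $S$ such that $C\cup S$ $(\log^* n+13)$-covers $V$. If some set of $p$ nodes covers $A$ and 3-covers it twice, then $|S|\le p$.*

**Theorem 4** *Let $k\le\log\log n$. In polynomial time,* ENUMERATE$(G,k)$ *either fails or returns at most $k$ nodes that 2-cover $V$. If at most $k$ nodes suffice to cover $V$, it does not fail.*

*Proof of Theorem 1.* For $k\le\log\log n$, apply Theorem 4. Otherwise $\log^* n\le\log^* k+2$, so by Theorem 3 the radius of $C\cup S$ is at most $(\log^* k+15)R$. If $R\ge R^*$, then Theorems 2 and 3 give $|S|\le k-|C|$, so this set is returned. □

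**Remarks.** Center capturing vertices, their use in finding one optimal center two steps behind another, and recursive greedy covering all come from [9]. Lemma 5 is a form of Lovász's classical comparison between greedy and fractional covers [8], and its averaging step also appears in [1]. Covering the optimal centers in order to 2-cover $V$ is the integral counterpart of Archer's idea of covering the fractional centers. Searching a small candidate set, and splitting into cases by comparing $k$ with a slowly growing function of $n$, are standard in parameterized algorithms; see [4,7] for examples involving $k$-center. Our contribution is the use of these tools in the two observations of Section 1.

## 4 Augment Phase: Repeated Greedy Covering

### 4.1 Motivation and Description

The routine GREEDY$(S,r)$ starts with $U=S$. While $U\ne\emptyset$, it picks a node $v\in V$ maximizing $|\Gamma_r^+(v)\cap U|$ and deletes $\Gamma_r^+(v)$ from $U$. It returns the nodes it picked, which $r$-cover $S$. Every node covers itself, so there are at most $|S|$ picks.

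AUGMENT, shown in Figure 2, applies GREEDY repeatedly to its own output. After each round it discards the nodes outside $A$, because $C$ is already close to them. Rounds of radius 1 are cheap, and they bring the number of centers down to $10p$. Three rounds of radius 3 then exploit the double cover to bring it down to $p$.

> **AUGMENT** $(G,A)$
>
> 1. Set $L\leftarrow\log^* n$ and $S_0\leftarrow A$.
> 2. For $i=1,\dots,L+3$, set $S_i\leftarrow A\cap{}$GREEDY$(S_{i-1},r_i)$, where $r_i=1$ for $i\le L$ and $r_i=3$ for $i>L$.
> 3. Return $S=S_{L+3}$.

**Fig. 2.** The AUGMENT phase.

### 4.2 Analysis

**Lemma 5** *Suppose that a nonempty set $P$ $r$-covers $S$ $h$ times, and let $q=|P|/h$. If $|S|\le xq$ with $x\ge1$, then* GREEDY$(S,r)$ *picks at most $(1+\ln x)q$ nodes.*

*Proof.* Consider a step that begins with $|U|=u>0$. We have $\sum_{v\in P}|\Gamma_r^+(v)\cap U|\ge hu$, so some node $r$-covers at least $u/q$ members of $U$. Hence the step deletes $\delta\ge\max(1,u/q)$ nodes. The function $\min(1,q/t)$ is non-increasing in $t$, so

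$$\int_{u-\delta}^{u}\min(1,q/t)\,dt\ \ge\ \delta\min(1,q/u)\ \ge\ 1 .$$

Summing over the steps, their number is at most $\int_0^{xq}\min(1,q/t)\,dt=(1+\ln x)q$. □

*Proof of Theorem 3.* The running time is clearly polynomial.

To bound the radius, let $B=\Gamma_4^+(C)=V\setminus A$. The set $S_i\cup B$ contains GREEDY$(S_{i-1},r_i)$, so it $r_i$-covers $S_{i-1}\cup B$. Since $S_0\cup B=V$ and $\sum_i r_i=L+9$, the set $S\cup B$ $(L+9)$-covers $V$. Therefore $C\cup S$ $(L+13)$-covers $V$.

To bound the size, let $P$ be the given set of $p$ nodes. If $p=0$, then $A$ and $S$ are empty, so assume $p\ge1$. Every $S_i$ lies in $A$, so $P$ covers it and 3-covers it twice.

In the first $L$ rounds, apply Lemma 5 with $h=1$ and $q=p$. We have $|S_0|\le np$, and $1+\ln x\le\log x$ for $x\ge10$. By induction,

$$|S_i|\le p\cdot\max(10,\log^{(i)}n)\qquad(0\le i\le L).$$

In particular, $|S_L|\le10p$.

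In the last three rounds, apply Lemma 5 with $h=2$ and $q=p/2$, starting from $|S_L|\le20q$. Since

$$1+\ln20<4,\qquad 1+\ln4<e,\qquad 1+\ln e=2,$$

we end with $|S_{L+3}|\le2q=p$. □

## 5 Few Centers: Enumerate

ENUMERATE$(G,k)$ computes $T={}$GREEDY$(V,1)$, and fails if $|T|>k(1+\ln n)$. Otherwise it examines all nonempty subsets of $T$ with at most $k$ nodes. It returns one that 2-covers $V$, and fails if there is none.

*Proof of Theorem 4.* Since $k\le\log\log n$, the number of subsets examined is at most

$$\bigl(k(1+\ln n)\bigr)^k=2^{O((\log\log n)^2)}=O(n).$$

Suppose that $O$ covers $V$ and $|O|\le k$. Lemma 5, with $P=O$, $h=1$ and $x=n$, gives $|T|\le k(1+\ln n)$. For each node of $O$, choose a node of $T$ that covers it. We have chosen at most $k$ nodes, and they cover $O$, so they 2-cover $V$. □

## 6 Reduce Phase

Following [9], call $v$ a *center capturing vertex* (CCV) if $\Gamma^-(v)\subseteq\Gamma^+(v)$. REDUCE$(G)$ returns an inclusion-maximal set $C$ of CCVs such that the sets $\Gamma^-(c)$, $c\in C$, are pairwise disjoint. One pass through the nodes finds such a set, which may be empty.

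*Proof of Theorem 2.* Suppose that $O$ covers $V$ and $|O|\le k$, and let $P=O\setminus\Gamma^+(C)$. Each of the disjoint sets $\Gamma^-(c)$, $c\in C$, contains a node of $O$ and lies inside $\Gamma^+(C)$. Thus $|P|\le k-|C|$.

Every CCV $w$ lies in $\Gamma_2^+(C)$. Indeed, by maximality $\Gamma^-(w)$ meets $\Gamma^-(c)\subseteq\Gamma^+(c)$ for some $c\in C$.

Now let $v\in A$, and let $o\in O$ cover $v$. Then $o$ is not a CCV, since otherwise $v\in\Gamma_3^+(C)$. So some node $u$ covers $o$ but is not covered by $o$. Let $o'\in O$ cover $u$. Then $o'\ne o$, and the sequence $o',u,o,v$ shows that $o'$ 3-covers $v$. Neither $o$ nor $o'$ lies in $\Gamma^+(C)$, since $v\notin\Gamma_4^+(C)$. Hence both lie in $P$, so $P$ covers $v$ and 3-covers it twice. □
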